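\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OO}{\mathcal{O}}

\title{Equitable Division of a Path by Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider indivisible goods on a \emph{path} that must be divided into connected bundles among agents with monotone valuations. Misra, Sonar, Vaidyanathan, and Vaish proved that, for any prescribed left-to-right ordering of the agents, one can compute in polynomial time a complete allocation that is \emph{equitable up to one good} (EQ1) and has the highest egalitarian welfare possible under that ordering. We give a simpler proof. The standard dynamic program for egalitarian welfare already yields such an allocation if its traceback chooses each cut by a one-line rule. Correctness follows from a single invariant with two cases. For $n$ agents and $m$ goods, with unit-cost value queries, the algorithm can be implemented in $\OO(nm)$ time, compared with the original $\OO(nm^2)$.
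\end{abstract}

\section{Introduction}

Time slots on a machine and rooms along a corridor are most useful in unbroken stretches. Such resources can be modeled as indivisible goods on a path, with each agent receiving an interval. Two natural aims are to make the worst-off agent as well off as possible (\emph{egalitarian optimality}) and to keep the agents' utilities close together. A standard form of the second aim is \emph{equitability up to one good}, or EQ1 \citep{FSVX19}: an agent's lead over any other agent must vanish when one good is taken out of her bundle.

The main algorithmic theorem of \citet[Theorem~3]{MSVV21} says that, for monotone valuations and any fixed ordering of the agents, both aims can be met at once in polynomial time. Their algorithm has three phases. It searches a sorted list of all attainable utilities for the optimal welfare $\theta$. It then locates a distinguished agent, the leftmost ``$\theta$-unsafe'' one. The agents on her left are served from the left end, with the next attainable utility above $\theta$ as their target, and the agents on her right are served from the right end, with target $\theta$. A separate argument shows that the leftover goods are worth exactly $\theta$ to her. The alternative proof that Misra et al.\ point to, an extension of an algorithm of \citet{BCF22}, also works from both sides towards a distinguished agent.

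We show that no such agent is needed. The table with which one would ordinarily compute $\theta$ also tells us where to cut.

\medskip
\noindent\textbf{Our Contributions:}
\begin{enumerate}
\item \textbf{A simpler proof}: We prove the theorem of Misra et al.\ in full, for all monotone valuations and all orderings (Theorem~\ref{thm:main}). Every bundle is chosen by the same rule and is never revised. One invariant gives the welfare guarantee and EQ1 together. The proof needs no second threshold, leximin refinement, or exchange argument, and it relies on no earlier result.
\item \textbf{Running time}: A standard speed-up of the table gives $\OO(nm)$ time with unit-cost value queries (Remark~\ref{rem:fast}), improving the $\OO(nm^2)$ bound of Misra et al. For additive valuations, this is linear in the number of input values.
\end{enumerate}

\section{Related Work}

For a \emph{divisible} resource, connected equitable divisions exist under every ordering of the agents \citep{CDP13}, and equitability is compatible with optimal egalitarian welfare \citep{AD15}. \citet[Theorem~3]{S19} adapted the argument of Aumann and Dombb to \emph{indivisible} goods. He obtained an egalitarian-optimal allocation whose utilities differ by at most the largest value of a single good, a weaker guarantee than EQ1. His proof shifts all the cuts of an optimal allocation, removes the last agent, and applies induction. We borrow the idea of removing the last agent, but use a different inductive statement, which makes the shifting unnecessary.

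Apart from the proof of \citet{MSVV21}, the closest arguments concern \emph{identical} monotone valuations, where EQ1 coincides with envy-freeness up to one good. \citet{BCF22} start from a leximin allocation, or at least an egalitarian-optimal one with the fewest worst-off agents, which they find by dynamic programming. They fix a worst-off agent and repair the allocation in two sweeps that move goods towards her, showing that the set of worst-off agents is preserved. \citet[Remark~4]{MSVV21} note that this extends to non-identical valuations. By comparison, our dynamic program has no secondary objective and its output needs no repair. \citet[Lemma~C.2 and Theorem~C.3 of the arXiv version]{OPS19} search for a value at which the end of the path lies between the ends of two greedy constructions, one with shortest and one with longest blocks. Our invariant is a two-sided condition in the same spirit. More recently, \citet{BLV26} combined Sperner's lemma with dynamic programming to handle non-negative valuations that need not be monotone. Their guarantee becomes EQ1 in the monotone case.

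The recurrence we use is the textbook one for partitioning a sequence into blocks, and its speed-up is also known; see \citet{OM95} for the min--max version. Our contribution is the traceback rule and its analysis.

\section{Preliminaries}

There are $n\ge1$ agents and $m\ge1$ goods $v_1,\dots,v_m$, which lie on a path in this order. For integers $0\le y\le x\le m$, let $(y,x]$ denote the \emph{connected bundle} $\{v_{y+1},\dots,v_x\}$. It is empty if $y=x$, and otherwise its \emph{end goods} are $v_{y+1}$ and $v_x$. Agent $a_i$ has a real value $u_i(S)$ for each connected bundle $S$, and we abbreviate $u_i((y,x])$ to $u_i(y,x]$. Valuations are \emph{monotone}: $S\subseteq T$ implies $u_i(S)\le u_i(T)$.

We number the agents so that the prescribed ordering is $\sigma=(a_1,\dots,a_n)$. A \emph{connected $\sigma$-consistent allocation} $(A_1,\dots,A_n)$ consists of disjoint, possibly empty, connected bundles that appear in this order from left to right. It is \emph{complete} if it assigns every good, that is, if $A_i=(x_{i-1},x_i]$ for some \emph{cuts} $0=x_0\le\dots\le x_n=m$.

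\medskip
\noindent\textbf{Fairness notion:} An allocation is \emph{EQ1} if, for all $i,k$ with $A_k\ne\emptyset$, some $v\in A_k$ satisfies $u_k(A_k\setminus\{v\})\le u_i(A_i)$. For us $v$ will always be an end good, so that $A_k\setminus\{v\}$ is connected.

\medskip
\noindent\textbf{Efficiency notion:} The \emph{egalitarian welfare} of an allocation is $\min_i u_i(A_i)$. Unassigned goods can be absorbed into neighboring bundles without hurting anyone. Hence the optimum over connected $\sigma$-consistent allocations is the same whether or not completeness is required.

\medskip
\noindent\textbf{Computational model:} Querying a value $u_i(y,x]$ and comparing two values each take one step. For explicitly given additive valuations, a query is a difference of two prefix sums, so our running times are also polynomial in the bit length of the input.

\section{Algorithm for Complete EQ1 Allocations}

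Let $F_i(x)$ be the highest egalitarian welfare that $a_1,\dots,a_i$ can reach by dividing the prefix $(0,x]$ among themselves in this order. Trying every left cut $y$ for the bundle of $a_i$ gives
\begin{equation}\label{eq:dp}
F_i(x)=\max_{0\le y\le x}\ \min\bigl\{F_{i-1}(y),\ u_i(y,x]\bigr\}
\qquad(1\le i\le n,\ 0\le x\le m),
\end{equation}
where $F_0(y)=+\infty$ for $y\ge0$. (For $i=1$, the right side equals $u_1(0,x]$ by monotonicity.) We also set $F_i(-1)=-\infty$ for all $i\ge0$. Each $F_i$ is non-decreasing, since an extra good can be handed to $a_i$. The optimal welfare is $\theta=F_n(m)$.

The usual traceback recovers an optimal allocation from right to left, each time choosing a cut that keeps welfare $\theta$ attainable. There may be several such cuts, and the choice matters. Take three agents with the additive valuations
\[
u_1=u_3=(1,1,1,1,1,1,1),\qquad u_2=(0,0,0,1,0,0,0),
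\]
so that $\theta=1$. Always choosing the leftmost such cut gives three goods to $a_3$, and always choosing the rightmost gives three goods to $a_1$. Neither outcome is EQ1. Algorithm~\ref{alg:main} makes a choice that always works.

\begin{theorem}[\citealp{MSVV21}]\label{thm:main}
Given monotone valuations on a path and an ordering $\sigma$ of the agents, one can compute in polynomial time a connected, complete, $\sigma$-consistent allocation that is EQ1 and maximizes egalitarian welfare over all connected $\sigma$-consistent allocations.
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Monotone valuations $u_1,\dots,u_n$, numbered according to $\sigma$.}
\KwOut{A connected allocation $(A_1,\dots,A_n)$.}
Fill in the table $F$ using \eqref{eq:dp}, and set $\theta\leftarrow F_n(m)$ and $x\leftarrow m$\;
\For{$i=n,n-1,\dots,1$}{
$y\leftarrow$ the largest $y\in\{0,\dots,x\}$ with $F_{i-1}(y-1)\le\theta\le u_i(y,x]$\label{line:cut}\;
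$A_i\leftarrow(y,x]$, and then $x\leftarrow y$\;
}
\caption{Reading an EQ1 allocation off the max--min table.}
\label{alg:main}
\end{algorithm}

\noindent\textbf{Description of the algorithm:} The agents take turns collecting goods from the right end of the path. An agent takes the next good if \emph{she needs it}, because she still has less than $\theta$, or if \emph{the others can spare it}, because the agents yet to be served can all get more than $\theta$ without it. In the example above, $a_3$ takes $v_7$ and stops. Agent $a_2$ needs $v_6,v_5,v_4$, and she also takes $v_3$, which $a_1$ can spare. This leaves $v_1,v_2$ to $a_1$, and the utilities are $(2,1,1)$.

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
Call the bundle $A_i$ \emph{tight} if $u_i(A_i)\ge\theta$ and, unless $A_i$ is empty, removing one of its end goods leaves a value of at most $\theta$. If all bundles are tight, then the allocation is egalitarian-optimal and EQ1.

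We show that the turn of each agent $a_i$ starts with
\begin{equation}\label{eq:inv}
F_i(x-1)\le\theta\le F_i(x)
\end{equation}
and produces a tight bundle. The first turn satisfies \eqref{eq:inv} because $\theta=F_n(m)$ and $F_n$ is non-decreasing.

Consider a turn that starts with \eqref{eq:inv}. By \eqref{eq:dp}, some $z\in\{0,\dots,x\}$ has $F_{i-1}(z)\ge\theta$ and $u_i(z,x]\ge\theta$. Hence $u_i(0,x]\ge\theta$, so $0$ is a candidate in Line~\ref{line:cut} and $y$ is well defined. That line ensures $F_{i-1}(y-1)\le\theta$ and $u_i(A_i)\ge\theta$. It remains to show that $F_{i-1}(y)\ge\theta$, which gives \eqref{eq:inv} for the next turn, and to find the end good to remove. Since $y+1$ is not a candidate, one of the following holds.
\begin{itemize}
\item \emph{Either $y=x$, or $u_i(y+1,x]<\theta$.} Then $A_i$ is empty, or its value falls below $\theta$ when $v_{y+1}$ is removed. In both cases $z\le y$, because $z\le x$ and $u_i(z,x]\ge\theta$. Thus $F_{i-1}(y)\ge F_{i-1}(z)\ge\theta$.
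\item \emph{Both $y<x$ and $F_{i-1}(y)>\theta$.} By \eqref{eq:dp} and \eqref{eq:inv},
\[
\min\bigl\{F_{i-1}(y),\ u_i(y,x-1]\bigr\}\le F_i(x-1)\le\theta .
\]
The first term exceeds $\theta$, so $u_i(y,x-1]\le\theta$, and we may remove $v_x$.
\end{itemize}
So every bundle is tight. The allocation is connected and $\sigma$-consistent by construction. It is complete because, in the last turn, $F_0(y-1)\le\theta$ forces $y=0$. Filling in the table takes $\OO(nm^2)$ steps, and each of the $n$ turns takes $\OO(m)$ steps.
\end{proof}

\begin{remark}
To see where \eqref{eq:inv} comes from, regard $a_1,\dots,a_i$ as one merged agent who values prefixes according to $F_i$. Then \eqref{eq:inv} says that the bundle of this merged agent is tight. This is trivially true when all $n$ agents are merged and hold the whole path. Each turn splits a tight prefix into a tight prefix and a tight bundle.
\end{remark}

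\begin{remark}\label{rem:fast}
The table can be filled in $\OO(nm)$ steps by the usual moving-pointer method \citep[cf.][]{OM95}, which brings the whole algorithm down to $\OO(nm)$ steps. Fix $i$, and let $c(x)$ be the least $y\in\{0,\dots,x\}$ such that $y=x$ or $F_{i-1}(y)\ge u_i(y,x]$. For $y<c(x)$, the minimum in \eqref{eq:dp} equals $F_{i-1}(y)$, which is non-decreasing in $y$. If $c(x)<x$, then for $y\ge c(x)$ it equals $u_i(y,x]$, which is non-increasing in $y$. So it suffices to try $y=c(x)$ and, when $c(x)>0$, also $y=c(x)-1$. Moreover $c(x+1)\ge c(x)$, because every $y<c(x)$ has $F_{i-1}(y)<u_i(y,x]\le u_i(y,x+1]$. A pointer that only moves to the right therefore finds $c(0),\dots,c(m)$, and with them all of $F_i$, in $\OO(m)$ steps.
\end{remark}

\section{Concluding Remarks}

For monotone valuations on a path and a fixed ordering of the agents, EQ1 can be obtained from the max--min dynamic program just by choosing among the cuts that keep the optimal welfare attainable. Our argument concerns only this theorem of \citet{MSVV21}, and not their hardness results or their algorithms for binary valuations. They also ask whether, for general monotone valuations, one can efficiently find a connected, complete, $\sigma$-consistent EQ1 allocation that no other such allocation Pareto dominates. Algorithm~\ref{alg:main} does not aim at this property, and it would be interesting to know whether an equally short rule achieves it.

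\begin{thebibliography}{9}

\bibitem[Aumann and Dombb(2015)]{AD15}
Y.~Aumann and Y.~Dombb.
\newblock The efficiency of fair division with connected pieces.
\newblock \emph{ACM Transactions on Economics and Computation}, 3(4), 2015.

\bibitem[Bil\`o et~al.(2022)]{BCF22}
V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker.
\newblock Almost envy-free allocations with connected bundles.
\newblock \emph{Games and Economic Behavior}, 131:197--221, 2022. Preliminary version in ITCS 2019; arXiv:1808.09406.

\bibitem[Bil\`o et~al.(2026)]{BLV26}
V.~Bil\`o, M.~Loebl, and C.~Vinci.
\newblock Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations.
\newblock In \emph{Proceedings of AAAI}, 2026. Full version: arXiv:2503.05695.

\bibitem[Cechl\'arov\'a et~al.(2013)]{CDP13}
K.~Cechl\'arov\'a, J.~Dobo\v{s}, and E.~Pill\'arov\'a.
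\newblock On the existence of equitable cake divisions.
\newblock \emph{Information Sciences}, 228:239--245, 2013.

\bibitem[Freeman et~al.(2019)]{FSVX19}
R.~Freeman, S.~Sikdar, R.~Vaish, and L.~Xia.
\newblock Equitable allocations of indivisible goods.
\newblock In \emph{Proceedings of IJCAI}, 2019. arXiv:1905.10656.

\bibitem[Misra et~al.(2021)]{MSVV21}
N.~Misra, C.~Sonar, P.~R. Vaidyanathan, and R.~Vaish.
\newblock Equitable division of a path.
\newblock arXiv:2101.09794, 2021.

\bibitem[Oh et~al.(2019)]{OPS19}
H.~Oh, A.~D. Procaccia, and W.~Suksompong.
\newblock Fairly allocating many goods with few queries.
\newblock In \emph{Proceedings of AAAI}, 2019. arXiv:1807.11367.

\bibitem[Olstad and Manne(1995)]{OM95}
B.~Olstad and F.~Manne.
\newblock Efficient partitioning of sequences.
\newblock \emph{IEEE Transactions on Computers}, 44(11):1322--1326, 1995.

\bibitem[Suksompong(2019)]{S19}
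W.~Suksompong.
\newblock Fairly allocating contiguous blocks of indivisible items.
\newblock \emph{Discrete Applied Mathematics}, 260:227--236, 2019. arXiv:1707.00345.

\end{thebibliography}

\end{document}
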